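\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbf{Z}_+}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ad}{ad}

\title{Error Bounds Uniform in Size and Time for Poisson-Charlier Closures of a Class of Nonstationary Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error of the Poisson-Charlier moment closure for nonstationary birth-death queues and networks. Suppose that arrivals do not depend on the state, that the Poisson reference follows the fluid limit, and that the model meets uniform conditions of smoothness, balance, dissipation, mixing and initial regularity. We prove that, beyond a fixed order, the error is bounded by a negative power of the order $N$, with a constant independent of time and of the size of the system. For piecewise linear rates the error is $O(N^{-5/4})$ for test functions of unit Poisson variance, $O(N^{-3/2})$ for marginal tail probabilities, and $O(N^{-2})$ for standardized moments. The first two exponents are optimal. For Poisson initial laws and the usual many-server scaling, we verify the conditions in open Jackson networks whose abandonment rates are at least their service rates and, after a shift of the state, in the Erlang-A queue with any positive abandonment rate. For a fixed system with bounded arrival rates, at most linear departure rates and Poisson initial tails, the error on a bounded time interval is at most $B^N/\sqrt{N!}$.

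\medskip\noindent\textbf{Keywords:} Moment Closure, Poisson-Charlier Polynomials, Galerkin Method, Many-Server Queues, Jackson Networks, Abandonment.
\end{abstract}

\section{Introduction}

Service systems with time-varying demand are commonly modelled by birth-death processes and by networks of them. Their distributions are rarely explicit, and their moment equations do not close when the rates are nonlinear in the state.

One remedy is to pass to the fluid and diffusion limits of Mandelbaum et al \cite{MMR}. In steady state the error of the diffusion limit is well understood, see Braverman et al \cite{BDF}, but it is fixed by the size of the system. Another is to truncate the state space. Gauckler and Yserentant \cite{GY} bound the resulting error, and Zeifman et al \cite{ZSKS} do so uniformly in time. The number of states that must be kept grows with the system.

A third remedy is a closure approximation, as in Rothkopf and Oren \cite{RO}, Massey and Pender \cite{MP,PM} and Pender \cite{Pen}. Galerkin methods with discrete orthogonal polynomials were developed by Wulkow \cite{Wul}, Deuflhard et al \cite{DHJW} and Engblom \cite{Eng}. The work closest to ours is that of Engblom and Pender \cite{EP}. For a Poisson weight $w$ of mean $a$, their Theorem 3.5 states that
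\begin{equation}\label{old}
|(f,\tilde\pi_{N-1}p)-(f,p)|\le C(a/N)^{k/2}\,\|f\|_{l^2(w)}\,\|p\|_{h^k(w^{-1})}.
\end{equation}
Here $\tilde\pi_{N-1}p$ is the projection of the law $p$ onto $w$ times the polynomials of degree less than $N$, and the last factor is a weighted Sobolev norm, which is at least one.

Three questions remain. First, \eqref{old} concerns the projection of the unknown law. The closure equations have a different solution, since the truncation error feeds back into the retained moments. Second, $(a/N)^{k/2}$ is small only when the order exceeds $a$, whereas the experiments in \cite{EP} are accurate with orders up to seven and a hundred servers. Third, \cite{EP} leaves error bounds for networks as an open problem.

We answer these questions for a class of models that contains the Erlang-A queue. Zacharovas and Hwang \cite{ZH} have strong bounds for Charlier series of a given law, but these again concern projections. Recently Bal et al \cite{BMZZ} proved convergence of several closures for smooth diffusions on a torus over finite horizons. We know of no earlier bound for the Poisson-Charlier closure that tends to zero with the order uniformly in the size of the queue.

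\subsection*{Contributions to Literature}
\begin{itemize}
\item Under conditions (A1)--(A5) below, with rates of smoothness $m\ge2$ and $N\ge N_0$, the closure itself has weak error at most $CN^{-m/2-1/4}\|f\|_{l^2(w)}$. Standardized moments have error $O(N^{-m})$. The constants and $N_0$ depend neither on time nor on the size of the system (Theorem \ref{main}).
\item We verify the conditions for Jackson networks with impatient customers and for a shifted Erlang-A queue, under many-server scaling (Theorems \ref{jackson} and \ref{shift}).
\item For $m=2$ the exponent $5/4$ is optimal. For the critically loaded stationary Erlang-A queue, our dissipation condition holds exactly when a uniform bound exists (Theorem \ref{sharp}).
\item For each fixed system satisfying the growth condition (A0), the closure converges at the rate $B^N/\sqrt{N!}$ on bounded time intervals (Theorem \ref{fixed}).
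\end{itemize}

\subsection*{Organization of Paper}
Section 2 gives the model and the assumptions. Section 3 defines the closure and proves the error bounds. Section 4 treats specific queues, and Section 5 proves the lower bounds. The Appendix contains a commutator estimate.

\section{Nonstationary Network Model}

Let $Q(t)\in\Z^d$ count the customers at $d$ stations. Customers arrive at station $j$ at rate $\lambda_j$ and move from $i$ to $j$ at rate $\psi_{ij}$, where $j=0$ is the exit. Put $e_0=0$, $S_jf(x)=f(x+e_j)$ and $\Delta_j=S_j-1$. The generator is
\[
Lf(x)=\sum_j\lambda_j(t,x)\Delta_jf(x)+\sum_{i,j}\psi_{ij}(t,x)\big(f(x-e_i+e_j)-f(x)\big).
\]
Single sums run over $1\le j\le d$, and double sums over $1\le i\le d$, $0\le j\le d$, $j\ne i$. The case $d=1$ is a birth-death process. Rates are measurable in $t$, and time derivatives are taken almost everywhere. With $|x|=\sum_jx_j$, we always assume the following.

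\begin{description}
\item[(A0) Growth.] On each bounded time interval there is a $B$ such that $\lambda_j\le B$, $\psi_{ij}\le Bx_i$, and $Ez^{|Q(0)|}\le Be^{Bz}$ for $z\ge1$.
\end{description}

Then $|Q(t)|$ is dominated by $|Q(0)|$ plus an independent Poisson process. Hence the last bound in (A0) persists on bounded intervals, with a larger $B$, and $\frac{d}{dt}Ef(Q)=E\,Lf(Q)$ for $f$ of polynomial growth.

For the uniform bounds we take $\lambda_j=\lambda_j(t)$ and $\psi_{ij}=\psi_{ij}(t,x_i)$, and we usually suppress $t$. We extend $\psi_{ij}$ by linear interpolation and write $\rho_{ij}(\xi)=\psi_{ij}(\xi)/\xi$, with $\rho_{ij}(0)=\rho_{ij}(1)$. We let $a(t)\in(0,\infty)^d$ solve the fluid equation
\begin{equation}\label{fluid}
\dot a=\sum_j\lambda_je_j+\sum_{i,j}\psi_{ij}(a_i)(e_j-e_i).
\end{equation}
For $z\in\mathbf R^d$ and $z_0=0$, and a constant $\Lambda\ge1$, put
\[
\E(z)=\tfrac12\sum_j\lambda_j'z_j^2+\tfrac12\sum_{i,j}\psi_{ij}(a_i)(z_i-z_j)^2,\qquad \lambda_j'=\lambda_j\wedge\Lambda a_j.
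\]
For $x\in\Z^d$ put $z_j(x)=\sqrt{x_j/a_j}-1$ and, with $z=z(x)$,
\[
\R(x)=\sum_{i,j}a_i\big(\rho_{ij}(x_i)-\rho_{ij}(a_i)\big)(1+z_i)(z_j-z_i).
\]
The next conditions refer to this setting and are required at all times, for some integer $m\ge2$.

\begin{description}
\item[(A1) Smoothness.] Each $\psi=\psi_{ij}$ satisfies
\[
\sup_k\,(k+1)^{\frac{l-1}2}|\Delta^l\psi(k)|\le\Lambda\quad(1\le l<m),\qquad \sum_k(k+1)^{\frac{m-2}2}|\Delta^m\psi(k)|\le\Lambda.
\]
\item[(A2) Balance.] $1\vee a_i(s)\le\Lambda a_j(t)$ for all $i,j$ and $s\le t$.
\item[(A3) Dissipation.] For all $z\in\mathbf R^d$ and $x\in\Z^d$,
\[
\E(z)\ge\Lambda^{-1}\sum_ja_jz_j^2,\qquad \E(z(x))-\R(x)\ge\Lambda^{-1}\sum_ja_jz_j(x)^2.
\]
\item[(A4) Mixing.] Let $\Lip f=\sup_{j,x}|\Delta_jf(x)|$. For bounded $f$ and $s\le t$, the function $x\mapsto E[f(Q(t))\mid Q(s)=x]$ has Lipschitz constant at most $\Lambda e^{-(t-s)/\Lambda}\Lip f$.
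\end{description}

For $m=2$, (A1) says that the slope of each rate is bounded and of bounded variation, which allows $x\wedge c$ and $(x-c)^+$. Condition (A3) is a dynamic analogue of Cram\'er's tail condition for Gram-Charlier series \cite{Cra}. None of the conditions bounds $a$ from above.

Below, $C$ and $\kappa$ are positive constants depending only on $d$, $m$ and $\Lambda$, while $B$ may depend on the system and the time horizon. All three may change from line to line.

\section{Poisson-Charlier Closures}

We first write the closure as an evolution of Charlier coefficients. We then estimate its generator uniformly in $a$, and finally control the error on each dyadic range of degrees.

\subsection{Motivation and the closure equations}

In this subsection we assume only (A0), and $a(t)$ is any positive, locally Lipschitz curve. Let $w$ be the product Poisson law with means $a(t)$. Write $(f,p)=\sum_xfp$, $\ip fh=(f,wh)$ and $\|h\|^2=\ip hh$. The law of $Q(t)$ is denoted by $wg(t)$.

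The \emph{closure of order $N$} is $p_N=wg_N$, where $g_N(t)$ is the polynomial of total degree less than $N$ determined by
\begin{equation}\label{closure}
\frac d{dt}(f,p_N)=(Lf,p_N),\qquad (f,p_N(0))=Ef(Q(0))\qquad(\deg f<N).
\end{equation}

For $d=1$ the orthonormal Charlier polynomials are given, up to the signs used in \cite{EP}, by
\begin{equation}\label{gen}
\sum_nC_n(x)\sqrt{a^n/n!}\;z^n=e^{-az}(1+z)^x.
\end{equation}
Their products $C_n$, $n\in\Z^d$, form an orthonormal basis of $l^2(w)$. Let $\hat h_n=\ip h{C_n}$, and let $\Pi_K$ be the projection onto degrees $|n|<K$. The operator $D_j=\sqrt{a_j}\Delta_j$ has adjoint $D_j^*f(x)=(x_jf(x-e_j)-a_jf(x))/\sqrt{a_j}$, and \eqref{gen} gives
\[
D_jC_n=\sqrt{n_j}\,C_{n-e_j},\qquad \partial_{a_j}C_n=-\big(\Delta_j+\tfrac12\Delta_j^*\Delta_j\big)C_n.
\]
Thus $\N=\sum_jD_j^*D_j$ multiplies $C_n$ by $|n|$. We use
\[
\|h\|_s=\|(1+\N)^{s/2}h\|,\qquad |f|_\sigma=\sup_{K\ge1}K^\sigma\|f-\Pi_Kf\|.
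\]
In particular $\|h\|_1^2=\|h\|^2+\|Dh\|^2$ and $|f|_0\le\|f\|$.

For time dependent $h$ put $h'=\sum_n(\frac d{dt}\hat h_n)C_n$. With $r_{ij}(x)=\psi_{ij}(x+e_i)/(x_i+1)$, define $\A$ by
\begin{equation}\label{form}
\ip f{\A h}=\sum_j\ip{\Delta_jf}{(\lambda_j-\dot a_j)h-\tfrac12\dot a_j\Delta_jh}+\sum_{i,j}a_i\ip{(\Delta_j-\Delta_i)f}{r_{ij}S_ih}.
\end{equation}
The formula for $\partial_{a_j}C_n$ and the Chen-Stein identity $(x_iF,w)=a_i(S_iF,w)$ give, for polynomial $f$,
\begin{equation}\label{link}
\ip f{h'-\A h}=(f,\partial_t(wh))-(Lf,wh).
\end{equation}
If $h$ is a polynomial, this extends by density to all $f$ of polynomial growth. The forward equation and the closure therefore read
\[
g'=\A g,\qquad g_N'=\Pi_N\A g_N,\qquad g_N(0)=\Pi_Ng(0).
\]
Also $\A h$ has mean zero, by which we mean $\ip1{\A h}=0$.

\begin{theorem}[Fixed System]\label{fixed}
Assume (A0). For each $T$ there is a $B$ such that, for $t\le T$, $N\ge1$ and $f\in l^2(w)$,
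\[
|(f,p_N(t))-Ef(Q(t))|\le B^N\|f\|/\sqrt{N!}.
\]
\end{theorem}

\begin{proof}
We have $P(Q(t)=x)\le Be^{Bz}z^{-|x|}$, and $z=|x|$ shows that $g\in l^2(w)$. By \eqref{gen}, the Taylor coefficients of $E\prod_je^{-a_jz_j}(1+z_j)^{Q_j}$ are $\hat g_n\sqrt{a^n/n!}$. This function is bounded by $Be^{B\varrho}$ on the polydisc of radius $\varrho$. Cauchy's estimate with $\varrho=|n|$ gives
\begin{equation}\label{decay}
|\hat g_n|\le B^{|n|+1}/\sqrt{|n|!},\qquad\text{so}\qquad \|g-\Pi_Ng\|_1\le B^N/\sqrt{N!}.
\end{equation}
The function $h=\Pi_Ng-g_N$ solves
\begin{equation}\label{err}
h'=\Pi_N\A h+\Pi_N\A(1-\Pi_N)g,\qquad h(0)=0.
\end{equation}
By \eqref{form}, $|\ip f{\A v}|\le B\|f\|_1\|v\|_1$. Hence $\|\Pi_N\A\Pi_N\|\le BN$, and Gronwall's inequality gives $\|h(t)\|\le B\sqrt N\,Te^{BNT}\sup_{s\le T}\|g-\Pi_Ng\|_1$. Now use \eqref{decay}.
\end{proof}

This covers the Erlang-A and Erlang loss models of \cite{EP}, and their numerical quadratic example with its birth rate cut off at zero. The factorial is optimal, because a Poisson law of mean $q\ne a$ has $\hat g_n=(q-a)^n/\sqrt{a^nn!}$. However, $B$ depends on $a$ and $T$. Our main task is to remove this dependence.

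\subsection{Estimates in weighted Sobolev sequence spaces}

For the rest of this section we assume \eqref{fluid}, (A1)--(A4) and, with
\[
\nu=m/2+1/4,
\]
one condition on the initial law.
\begin{description}
\item[(A5) Initial regularity.] $|g(0)|_\nu\le\Lambda$.
\end{description}
This holds if $Q(0)$ has law $w$. It also holds, for $\Lambda$ large enough, if $Q(0)=0$ and $a_j(0)=1$, since then $|\hat g_n(0)|=1/\sqrt{n!}$.

Put $A_i=\sqrt{a_i}S_i=D_i+\sqrt{a_i}$. In the variable $u=h\sqrt w$ it acts as
\[
A_iu(x)=\sqrt{x_i+1}\,u(x+e_i),
\]
which is the annihilation operator of Doi \cite{Doi} and does not involve $a$. Substituting \eqref{fluid} in \eqref{form} gives $\A=\A_0+\K$, where
\begin{gather*}
\A_0=-\tfrac12\sum_j\dot a_j\Delta_j^*\Delta_j+\sum_{i,j}\psi_{ij}(a_i)(\Delta_j-\Delta_i)^*\Delta_i,\qquad \K=\sum_{i,j}G_{ij}^*\M_{ij},\\
G_{ij}=\sqrt{a_i}(\Delta_j-\Delta_i),\qquad \M_{ij}=(r_{ij}-\rho_{ij}(a_i))A_i.
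\end{gather*}
The operator $\A_0$ commutes with $\N$, so only $\K$ couples different degrees. By (A2), $G_{ij}$ is a combination of the $D_k$ with bounded coefficients. Define $\zeta\ge0$ by $\zeta(x)^2=\sum_j(\sqrt{x_j}-\sqrt{a_j})^2=\sum_ja_jz_j(x)^2$.

\begin{lemma}\label{hardy}
If $\|h\|_1<\infty$, then for all $i,j,k$,
\begin{gather}
\|\zeta h\|\le C\|h\|_1,\qquad \|\M_{ij}h\|\le C\|\zeta h\|,\label{Mb}\\
\sqrt{k+1}\sum_{x:\,x_i=k}wh^2\le C\|h\|\,\|h\|_1.\label{trace}
\end{gather}
\end{lemma}

\begin{proof}
By density we may take $h$ polynomial. Expand $\|D_jh\|^2$ in the variable $u$ and use $2u(x)u(x+e_j)\le u(x)^2+u(x+e_j)^2$. This gives
\[
\|D_jh\|^2\ge\sum_x\Big((\sqrt{x_j}-\sqrt{a_j})^2-\sqrt{a_j/(x_j+1)}\Big)u^2.
\]
Since $\sqrt{a_j/(x_j+1)}\le1+\zeta$, summing over $j$ proves the first bound.

By (A1), $|\rho_{ij}(\xi)-\rho_{ij}(a_i)|\le2\Lambda|\xi-a_i|/(\xi\vee a_i)$. Hence $\sqrt\xi\,|\rho_{ij}(\xi)-\rho_{ij}(a_i)|\le4\Lambda|\sqrt\xi-\sqrt{a_i}|$, and $\xi=x_i+1$ gives the second bound.

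By telescoping, the left side of \eqref{trace} is at most $\sum_x\sqrt{x_i+1}\,|u(x+e_i)^2-u(x)^2|$. Apply the Cauchy-Schwarz inequality, the first bound, and the identity
\[
\sqrt{x_i+1}\,\big(u(x+e_i)-u(x)\big)=\sqrt w\,\big(D_ih+(\sqrt{a_i}-\sqrt{x_i+1})h\big).\qedhere
\]
\end{proof}

The next result is a G\aa rding inequality whose constants do not depend on the size of the system.

\begin{proposition}\label{garding}
If $\|h\|_1<\infty$, then $\ip h{\A h}\le-\kappa\|h\|_1^2+C\|h\|^2$.
\end{proposition}

\begin{proof}
Again let $h$ be a polynomial. By \eqref{fluid},
\[
\ip h{\A_0h}=-\tfrac12\sum_j\lambda_j\|\Delta_jh\|^2-\tfrac12\sum_{i,j}\psi_{ij}(a_i)\|(\Delta_j-\Delta_i)h\|^2.
\]
Thus $\ip h{\A h}\le q(h):=-\sum_xw\,\E(\Delta h)+\ip h{\K h}$. The first part of (A3) and \eqref{Mb} give
\begin{equation}\label{g1}
q(h)\le-\kappa\|Dh\|^2+C\|\zeta h\|^2.
\end{equation}

For a second bound put $s_j=1+z_j(x)$, so that $s_0=1$. Expanding the squares gives
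\begin{align*}
q(h)&=-\tfrac12\sum_j\lambda_j'\|S_jh-h\|^2\\
&\quad+\sum_{i,j}a_i\Big(\ip{r_{ij}S_ih}{S_jh-S_ih}-\tfrac12\rho_{ij}(a_i)\big(\|S_jh\|^2-\|S_ih\|^2\big)\Big),\\
\R-\E&=-\tfrac12\sum_j\lambda_j'(s_j-1)^2+\sum_{i,j}a_i\Big(\rho_{ij}(x_i)s_i(s_j-s_i)-\tfrac12\rho_{ij}(a_i)(s_j^2-s_i^2)\Big).
\end{align*}
We compare $q(h)$ with $\sum_x(\R-\E)u^2$. The square terms agree, because $\|S_ih\|^2=\sum_xs_i^2u^2$ and $\ip{r_{ij}S_ih}{S_ih}=\sum_x\rho_{ij}(x_i)s_i^2u^2$.

Each cross term has the form $\sum_xW(x)u(x+e_i)u(x+e_j)$ with $W\ge0$. Put $\varphi(k)=\sqrt k\,\rho_{ij}(k)$. For arrivals ($i=0$), exits ($j=0$) and transfers, $W$ equals respectively
\[
\lambda_j'\sqrt{(x_j+1)/a_j},\qquad \sqrt{a_i}\,\varphi(x_i+1),\qquad \sqrt{a_i/a_j}\,\varphi(x_i+1)\sqrt{x_j+1}.
\]
The cross term is at most $\sum_x\frac12(W(x-e_i)+W(x-e_j))u(x)^2$, where $W=0$ outside $\Z^d$. We have $\varphi(k+1)\le\varphi(k)+\Lambda/\sqrt{k+1}$ and $\sqrt{k+1}\le\sqrt k+1/\sqrt{k+1}$. So the coefficient of $u(x)^2$ exceeds its counterpart, $\lambda_j's_j$ or $a_i\rho_{ij}(x_i)s_is_j$, by at most
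\[
C\max_l\sqrt{(|x|+|a|)/(x_l+1)}\le C(1+\zeta),
\]
where we used (A2) and $\lambda_j'\le\Lambda a_j$. The second part of (A3) now gives $q(h)\le-\kappa\|\zeta h\|^2+C\|h\|^2$. A convex combination of this and \eqref{g1}, with a small weight on \eqref{g1}, proves the claim.
\end{proof}

We next use a Littlewood-Paley decomposition in the degree. Block indices $J,K$ run over $1,2,4,\dots$. Fix a smooth $\chi$ with values in $[0,1]$ that vanishes outside $(1/2,2)$ and satisfies $\sum_J\chi(\xi/J)=1$ for $\xi\ge1$. Put $\chi_J=\chi((1+\N)/J)$, and let $\Theta_J$ be the projection onto $J/2<1+|n|<2J$. Call $J$ and $K$ \emph{far} if $J\ge8K$ or $K\ge8J$, and put
\[
\gamma(J,K)=\min\{(K/J)^{\nu-1},\,(J/K)^{\nu-1/2}\}.
\]
Note that $\sum_K\gamma(J,K)\le C$.

\begin{lemma}\label{comm}
For all $J$ and $K$,
\[
\|\Theta_J\K\Theta_K\|\le C\sqrt{JK},\qquad \|\Theta_J[\chi_J,\K]\Theta_K\|\le C\gamma(J,K).
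\]
If $J$ and $K$ are far, then also $\|\Theta_J\K\Theta_K\|\le C\gamma(J,K)$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Low degrees will be controlled through the weak norm
\[
|h|_*=\sup\{\ip fh:\ \sup|f|\le1,\ \Lip f\le a_1^{-1/2}\}.
\]

\begin{lemma}\label{low}
For all $K$ and $\varepsilon>0$ we have $\|\Pi_Kh\|\le\varepsilon\|h\|+C(K,\varepsilon)|h|_*$, where $C(K,\varepsilon)$ otherwise depends only on $d$ and $\Lambda$.
\end{lemma}

\begin{proof}
Put $y_j=(x_j-a_j)/\sqrt{a_j}$. Since $a_j\ge1/\Lambda$, each moment of $y_j$ under $w$ is bounded. The univariate recurrence $\sqrt{n+1}\,C_{n+1}=(y-n/\sqrt a)C_n-\sqrt n\,C_{n-1}$ shows that each $C_n$ with $|n|<K$ is a polynomial in $y$ with bounded coefficients. Replace every $y_j$ in it by its truncation to $[-\varrho,\varrho]$, and call the result $f_n$. Then $\|C_n-f_n\|\le C(K)/\varrho$ and $\sup|f_n|+\sqrt{a_1}\Lip f_n\le C(K,\varrho)$. Hence $|\hat h_n|\le C(K)\|h\|/\varrho+C(K,\varrho)|h|_*$. Take $\varrho$ large.
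\end{proof}

\subsection{Convergence estimates}

Fix $T<\infty$ and write $[h]_J=\sup_{t\le T}\|\chi_Jh(t)\|$. All suprema in time are over $[0,T]$, and no constant will depend on $T$. Termwise operations on $g$ are justified by \eqref{decay}.

\begin{lemma}\label{block}
Let $\Gamma\ge0$ be an integer, and let $h=\Pi_Nh$ solve $h'=\Pi_N(\A-\Gamma\Pi_\Gamma)h+F$. Then
\[
[h]_J\le\|\chi_Jh(0)\|+\frac C{J+\Gamma}\Big(\sum_K\gamma(J,K)[h]_K+[F]_J\Big),
\]
with $C$ independent of $N$ and $\Gamma$. The same holds for $h=g$, with $\Gamma=0$ and $F=0$.
\end{lemma}

\begin{proof}
Put $v=\chi_Jh$. Since $\A_0$ and the projections commute with $\chi_J$,
\[
\tfrac12\tfrac d{dt}\|v\|^2=\ip v{\A v}-\Gamma\|\Pi_\Gamma v\|^2+\sum_K\ip v{[\chi_J,\K]\chi_Kh}+\ip v{\chi_JF}.
\]
By Proposition \ref{garding}, the first two terms total at most $-\kappa(J+\Gamma)\|v\|^2+C\|v\|^2$. Lemma \ref{comm} and $\gamma(J,J)=1$ then give
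\[
\tfrac d{dt}\|v\|\le-\kappa(J+\Gamma)\|v\|+C\sum_K\gamma(J,K)[h]_K+[F]_J.
\]
Integrate this inequality.
\end{proof}

The regularity of the law, which is a hypothesis in \eqref{old}, can now be derived from the model.

\begin{proposition}\label{reg}
We have $[g]_J\le CJ^{-\nu}$, and hence $|g(t)|_\nu\le C$ for all $t$.
\end{proposition}

\begin{proof}
We first argue as in Nash's inequality. Since $wg$ is a probability law, $|g|_*\le1$. Lemma \ref{low} with $\varepsilon=1/2$ gives $\|g\|\le C(K)+2K^{-1/2}\|g\|_1$. For a large fixed $K$, Proposition \ref{garding} then yields $\frac d{dt}\|g\|^2\le-\kappa\|g\|^2+C$. By (A5), $\|g(t)\|\le C$.

Suppose now that $[g]_K\le CK^{-s}$ for all $K$, where $s\ge0$ is an integer. As $\nu-1$ is not an integer, $\sum_K\gamma(J,K)K^{-s}\le CJ^{-\min(s,\nu-1)}$. Lemma \ref{block} and (A5) give $[g]_J\le CJ^{-\min(s+1,\nu)}$. Start from $s=0$ and repeat.
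\end{proof}

The closure is not a Markov evolution, so (A4) does not apply to it directly. We transfer the mixing by duality, in the spirit of Schatz's argument for indefinite Galerkin problems \cite{Sch}.

\begin{proposition}\label{stab}
There is an $N_0=N_0(d,m,\Lambda)$ with the following property. Let $N\ge N_0$, let $F=\Pi_NF$ have mean zero, and let $h'=\Pi_N\A h+F$ with $h(0)=0$. Then $[h]_J\le CJ^{-1}\sup\|F\|$.
\end{proposition}

\begin{proof}
Put $M=\sup\|h\|$ and $\Phi=\sup\|F\|$. Lemma \ref{block} gives
\begin{equation}\label{s1}
[h]_J\le C(M+\Phi)/J,
\end{equation}
so it suffices to show $M\le C\Phi$. We have $h'-\A h=F-(1-\Pi_N)\K h$, and
\[
\|(1-\Pi_N)\K h\|_{-1}\le C\sum_{J>N/2}\ \sum_{K<2N}J^{-1/2}\|\Theta_J\K\Theta_K\|\,[h]_K\le CN^{-1/2}(M+\Phi).
\]
Indeed, far pairs have $\|\Theta_J\K\Theta_K\|\le C$. The other pairs are bounded in number, and for them $J$ and $K$ are comparable to $N$.

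Fix $t$, take $f$ as in the definition of $|h(t)|_*$, and put $v(s,x)=E[f(Q(t))\mid Q(s)=x]$. This bounded function solves $\partial_sv+Lv=0$, so \eqref{link} gives
\[
\ip f{h(t)}=\int_0^t\ip v{h'-\A h}\,ds.
\]
The function $h'-\A h$ has mean zero. By (A2) and (A4), $\|v-\Pi_1v\|_1\le\sqrt2\|Dv\|\le Ce^{-(t-s)/\Lambda}$. Hence $|h(t)|_*\le C\Phi+CN^{-1/2}M$. Lemma \ref{low} and \eqref{s1} now give, for every $K$,
\[
M\le\tfrac14M+C(K)\big(\Phi+N^{-1/2}M\big)+C(M+\Phi)/K.
\]
Choose first $K$ and then $N_0$ large enough to absorb the terms in $M$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Uniform Weak Error]\label{main}
Assume (A0)--(A5), with $a$ given by \eqref{fluid}. There are $C$ and $N_0$, depending only on $d$, $m$ and $\Lambda$, such that the closure \eqref{closure} satisfies
\[
|(f,p_N(t))-Ef(Q(t))|\le C\,N^{-m/2-1/4-\sigma}\,|f|_\sigma
\]
for all $N\ge N_0$, $t\ge0$, $f\in l^2(w)$ and $0\le\sigma\le m/2-1/4$. Here $w$ and $|f|_\sigma$ are taken at time $t$. In particular, $\|g(t)-g_N(t)\|\le CN^{-m/2-1/4}$.
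\end{theorem}

\begin{proof}
Put $\alpha=\nu-1/2$, so that $\alpha+\nu=m$. By \eqref{err}, $h=\Pi_Ng-g_N$ solves $h'=\Pi_N\A h+F$ with $F=\Pi_N\K(1-\Pi_N)g$. Only the blocks $K>N/2$ of $g$ enter $F$, and these are far from $J$ when $J\le N/16$. Lemma \ref{comm} and Proposition \ref{reg} give
\[
[F]_J\le CJ^\alpha N^{-m}\quad(J\le N/16),\qquad [F]_J\le CN^{1-\nu}\quad(N/16<J<2N),
\]
and $[F]_J=0$ for $J\ge2N$. In particular $\sum_JJ^{-\alpha-1}[F]_J\le CN^{-m}$.

Split $h=h_1+h_2$, where $h_1(0)=h_2(0)=0$ and
\[
h_1'=\Pi_N(\A-\Gamma\Pi_\Gamma)h_1+F,\qquad h_2'=\Pi_N\A h_2+\Gamma\Pi_\Gamma h_1.
\]
Put $M=\sum_KK^{-\alpha}[h_1]_K$, a finite sum. Since $\gamma(J,K)\le(J/K)^\alpha$, Lemma \ref{block} gives
\begin{equation}\label{h1}
[h_1]_J\le C(J+\Gamma)^{-1}\big(J^\alpha M+[F]_J\big).
\end{equation}
Therefore $M\le CM\sum_J(J+\Gamma)^{-1}+CN^{-m}$. The dyadic sum tends to zero as $\Gamma\to\infty$, so a fixed $\Gamma=\Gamma(d,m,\Lambda)$ gives $M\le CN^{-m}$.

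The forcing $\Gamma\Pi_\Gamma h_1$ has mean zero and norm at most $CM$. By Proposition \ref{stab}, $[h_2]_J\le CJ^{-1}N^{-m}$. Combining this with \eqref{h1} and Proposition \ref{reg} yields
\begin{equation}\label{blocks}
[g-g_N]_J\le\begin{cases}CJ^{\alpha-1}N^{-m},&J\le N/16,\\ CJ^{-\nu},&J>N/16.\end{cases}
\end{equation}
Finally, $g-g_N$ has mean zero and $\|\Theta_J(f-\Pi_1f)\|\le CJ^{-\sigma}|f|_\sigma$. As $\sigma\le\alpha$,
\[
|\ip f{g-g_N}|\le C|f|_\sigma\Big(N^{-m}\sum_{J\le N/16}J^{\alpha-\sigma-1}+\sum_{J>N/16}J^{-\nu-\sigma}\Big)\le CN^{-\nu-\sigma}|f|_\sigma.
\]
Since $T$ was arbitrary, the proof is complete.
\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, the following hold for $N\ge N_0$, uniformly in $t$ and in the size of the system.
\begin{enumerate}
\item[(a)] For a fixed polynomial $f$ in the variables $(x_j-a_j)/\sqrt{a_j}$, the error is $O(N^{-m})$.
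\item[(b)] For $f=\mathbf 1\{x_i\ge k\}$ we have $|f|_{1/4}\le C$, so the error is at most $CN^{-(m+1)/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $f$ has fixed degree and bounded norm, so we may take $\sigma=m/2-1/4$.

For the bound on $|f|_{1/4}$ we may assume $d=1$ and $k\ge1$. Put $v=\Theta_J(f-\Pi_1f)$ and $v_1=D\N^{-1}v$. Then $v=D^*v_1$, $\|v_1\|\le CJ^{-1/2}\|v\|$ and $\|v_1\|_1=\|v\|$. Using $aw(k-1)=kw(k)$, and \eqref{trace} for both $1$ and $v_1$,
\[
\|v\|^2=\ip{Df}{v_1}=\big(\sqrt k\,w(k)\big)^{1/2}\big(\sqrt k\,w(k-1)\big)^{1/2}v_1(k-1)\le CJ^{-1/4}\|v\|.
\]
Summing over blocks gives the claim.
\end{proof}

For $m=2$, a standardized moment is thus obtained to accuracy $\varepsilon$ from $O(\varepsilon^{-d/2})$ differential equations, however large the system is.

\section{Error Bounds for Some Queueing Models}

In this section $\eta\ge1$ is the size of the system and $\ell\ge1$ is fixed. Constants may depend on the fixed parameters of each model.

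Two observations will be used repeatedly. If the $\psi_{ij}$ are nondecreasing, the processes started from $x$ and $x+e_i$ can be coupled to differ by one extra customer until that customer exits. This customer moves from $i$ to $j$ at rate $\Delta\psi_{ij}(Q_i)$, where $Q$ is the smaller process. So (A4) holds if its sojourn time has a uniformly exponential tail. Also, if $d=1$ and $\rho$ is nondecreasing, then
\begin{equation}\label{mono}
\R(x)=-a(\rho(x)-\rho(a))(1+z)z\le0.
\end{equation}

\subsection{Jackson Networks with Abandonment}

Consider a network of Erlang-A stations, as in \cite{MMR,PM}. The routing matrix $P$ has zero diagonal, $P_{i0}=1-\sum_jP_{ij}$, and the exit can be reached from every station. With $c_i(t)\ge1$ servers at station $i$,
\[
\psi_{ij}(x)=\mu_iP_{ij}(x\wedge c_i)+\mathbf 1\{j=0\}\,\beta_i(x-c_i)^+.
\]

\begin{theorem}\label{jackson}
Let $\beta_i\ge\mu_i>0$ and $\eta/\ell\le\lambda_j(t)\le\ell\eta$ for all $i,j$. Let the network start either empty, with $a_j(0)=1$, or from the product Poisson law with means $a_j(0)\in[\eta/\ell,\ell\eta]$. Then Theorem \ref{main} holds with $m=2$. The constants depend only on $P$, $\mu$, $\beta$ and $\ell$, and not on $\eta$ or the staffing.
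\end{theorem}

\begin{proof}
Conditions (A0), (A1) and (A5) are immediate. Let $\tau=(I-P)^{-1}\mathbf 1$ and $\tau_0=0$. The value of $\tau$ at the position $i$ of the extra customer has drift $-\mu_i$ or $-\beta_i\tau_i$. Both are at most $-\kappa\tau_i$, which proves (A4). Likewise $\frac d{dt}\tau\cdot a\le C\eta-\kappa\,\tau\cdot a$, while $\dot a_j\ge\eta/\ell-Ca_j$. So every $a_j(t)$ is comparable to $1+\eta(t\wedge1)$ for the empty start and to $\eta$ otherwise. This proves (A2).

For (A3), fix $i$ and put $\vartheta(\xi)=1\wedge(c_i/\xi)$, $\theta=\vartheta(a_i)$ and $s=1+z_i$. Define $\omega\ge0$ by $(\vartheta(x_i)-\theta)s=-\omega\theta z_i$, with $\omega=0$ if $z_i=0$. We claim that
\begin{equation}\label{omega}
|\omega-1|\le\theta^{-1/2}.
\end{equation}
Since $\vartheta(x_i)$ lies between $\theta$ and $\theta/s^2$, we have $\omega\le1+1/s$. This suffices when $s\ge\sqrt\theta$. When $s<\sqrt\theta$, the bound $\vartheta\le1$ gives $\omega\le\frac s{1-s}\cdot\frac{1-\theta}\theta\le1+\theta^{-1/2}$.

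The terms of $\E-\R$ that come from departures from station $i$ add up to
\[
\frac{a_i}2\Big(\mu_i\theta\sum_{j\ge0}P_{ij}\big((z_i-z_j)^2+2\omega z_iz_j\big)+\big(\beta_i(1-\theta)+2(\beta_i-\mu_i)\omega\theta\big)z_i^2\Big).
\]
By $\beta_i\ge\mu_i$ and \eqref{omega}, this is at least
\[
\frac{a_i\mu_i}2\sum_{j\ge0}P_{ij}\big(z_i^2+2\theta(\omega-1)z_iz_j+\theta z_j^2\big)\ge\frac{a_i\mu_i}2\sum_{j\ge0}P_{ij}\big(|z_i|-\sqrt\theta\,|z_j|\big)^2.
\]
Apply $|z_i|\le|z_j|+\big||z_i|-\sqrt\theta|z_j|\big|$ along a path from each station to the exit. With (A2) this gives $\E-\R\ge\kappa\sum_ja_jz_j^2$. The same computation with $\omega=0$ bounds $\E(z)$ for every $z$.
\end{proof}

\subsection{The Erlang-A Queue with Patient Customers}

Theorem \ref{jackson} with $d=1$ covers the Erlang-A queue when $\beta\ge\mu$. For $\beta<\mu$ the queue can be too dispersed for its Poisson reference, as Section 5 shows. We borrow the idea of translated Poisson approximation \cite{BX} and apply the closure to $Q+b$, for an integer $b$. This is a birth-death process on $\Z$ with death rate
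\[
\psi(x)=\mu\big((x-b)^+\wedge c\big)+\beta(x-b-c)^+.
\]

\begin{theorem}\label{shift}
Let $0<\beta<\mu$, $\eta/\ell\le\lambda(t)\le\ell\eta$ and $1\le c(t)\le\ell\eta$. Let $Q(0)$ be Poisson with mean $q\in[\eta/\ell,\ell\eta]$. Put $b=\lceil(\mu/\beta-1)\ell\eta\rceil$ and $a(0)=q+b$. Then Theorem \ref{main} holds for $Q+b$ with $m=2$ and constants depending only on $\mu$, $\beta$ and $\ell$.
\end{theorem}

\begin{proof}
Conditions (A0) and (A1) are clear, and (A2) holds because $a(t)$ is comparable to $\eta$. For $x\ge b+c$ we have $\rho(x)=\beta-(\beta(b+c)-\mu c)/x$. By the choice of $b$, $\rho$ is therefore nondecreasing. Now \eqref{mono} and $\lambda\ge\kappa a$ give (A3).

From any state, the smaller coupled process enters $\{x\ge b\}$ after at most $b$ arrivals and stays there. This time is dominated by a Gamma variable of shape $b$ and rate $\eta/\ell$, whose exponential moment of order $1/(2\ell)$ is bounded. Afterwards the extra customer exits at rate at least $\beta$. This proves (A4).

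By \eqref{gen}, $\sum_n\hat g_n(0)\sqrt{a(0)^n/n!}\,z^n=((1+z)e^{-z})^b$. We use $|(1+z)e^{-z}|\le e^{|z|^2/2}$ for complex $z$ \cite[Lemma 3.1]{ZH}. Cauchy's estimate on $|z|^2=n/b$ gives $|\hat g_n(0)|\le Cn^{1/4}(b/a(0))^{n/2}$ for $n\ge1$. Since $b/a(0)\le1-\kappa$, (A5) follows.
\end{proof}

\subsection{Smooth State Dependent Rates}

Let $d=1$ and $\psi(x)=\eta\Psi(x/\eta)$. Suppose that $\Psi$ is smooth and convex, $\Psi(0)=0$, $\Psi'(0)>0$, and $\Psi''$ has compact support. Take $\lambda$ and the initial law as in Theorem \ref{jackson}.

Then $\Delta^l\psi=O(\eta^{1-l})$, and for $l\ge2$ it vanishes beyond $C\eta$. So (A1) holds for every $m$. Conditions (A2) and (A5) follow as before, and (A3) and (A4) follow from \eqref{mono} and $\Delta\psi\ge\Psi'(0)$. The error therefore decays faster than every power of $N$, uniformly in $\eta$ and $t$.

\section{Sharpness Results}

Consider the stationary Erlang-A queue with $\lambda=c=\eta\in\mathbf N$, $\mu=1$ and fixed $\beta>0$. We use no shift, and $a\equiv\eta$ solves \eqref{fluid}. Constants may depend on $\beta$.

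\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(a)] If $\beta>1/2$, then (A1)--(A5) hold with $m=2$ and $\Lambda$ independent of $\eta$.
\item[(b)] If $\beta>1/2$ and $\beta\ne1$, there is a $\kappa>0$ such that, for each $N\ge N_0$, all $\eta\ge\eta_0(N)$ and all $t$,
\[
\sup_k\Big|P(Q\ge k)-\sum_{x\ge k}p_N(t,x)\Big|\ge\kappa N^{-3/2},\qquad \|g-\Pi_Ng\|\ge\kappa N^{-5/4}.
\]
\item[(c)] If $\beta\le1/2$, then $\|g-\Pi_Ng\|\to\infty$ as $\eta\to\infty$, for every $N$.
\end{enumerate}
Since $\Pi_Ng$ is the best approximation, the lower bounds in norm apply to every polynomial of degree less than $N$, including $g_N$.
\end{theorem}

\begin{proof}
(a) Conditions (A0)--(A2) and (A4) are clear, and $\E(z)=\eta z^2$. For $\beta\ge1$ use \eqref{mono}. For $\beta<1$ we have $\R=0$ when $z\le0$, and
\[
\R=(1-\beta)\eta z^2\Big(1+\frac1{1+z}\Big)\le2(1-\beta)\eta z^2\qquad(z>0).
\]
This proves (A3). For (A5), start the queue from $w$ and apply Proposition \ref{reg}. As $t\to\infty$ the densities converge pointwise and stay bounded in norm, so they converge weakly to the stationary $g$. Hence $|g|_{5/4}\le C$.

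For the other parts put $y=(x-\eta)/\sqrt\eta$, and let $\mathsf n$ be the standard normal law. The stationary law $\pi$ satisfies
\[
\frac{\pi(\eta+k)}{\pi(\eta)}=\prod_{l=1}^k(1+\beta l/\eta)^{-1},\qquad \frac{\pi(\eta-k)}{\pi(\eta)}=\prod_{l=0}^{k-1}(1-l/\eta).
\]
Both products are at most $Ce^{-\kappa|y|}$. By dominated convergence, $\sqrt\eta\,\pi(\eta)$ has a positive limit and the moments of $y$ under $\pi$ are bounded. Moreover, $g=\pi/w$ converges locally uniformly in $y$ to
\[
g_\infty(y)=Z\exp\big((1-\beta)(y^+)^2/2\big),\qquad Z>0.
\]

(c) If $\beta\le1/2$ then $\int g_\infty^2\,d\mathsf n=\infty$, so $\|g\|\to\infty$. The moment bound keeps $\|\Pi_Ng\|$ bounded.

(b) Let $v$ be $g_N(t)$ or $\Pi_Ng$. By Proposition \ref{reg} and \eqref{blocks}, $\|\chi_Jv\|\le CJ^{-5/4}$. Only $J<2N$ occur, so $\|D^3v\|\le CN^{1/4}$.

Take $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$. For $0<\delta\le1$ put $\phi_\delta=\phi(y/\delta)$ and $f=\delta^3(D^*)^3\phi_\delta$. In the variable $y$,
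\[
D^*F(y)=\sqrt\eta\,\big(F(y-\eta^{-1/2})-F(y)\big)+yF(y-\eta^{-1/2}).
\]
Hence $f\to\delta^3(y-\partial_y)^3\phi_\delta$ in $C^1$ as $\eta\to\infty$, with supports in a fixed interval. The distribution $g_\infty'''$ is the sum of an atom $Z(1-\beta)\ne0$ at the origin and a locally bounded function. Integrating by parts in the limit, we obtain for all large $\eta$
\begin{gather*}
\sum_x|\Delta f|\le C,\qquad |\ip fg|\ge\kappa\delta^3-C\delta^4,\\
|\ip fv|\le\delta^3\|\phi_\delta\|\,\|D^3v\|\le C\delta^{7/2}N^{1/4}.
\end{gather*}
Choose $\delta=\varepsilon N^{-1/2}$ with a small fixed $\varepsilon$. Then $|\ip f{g-v}|\ge\kappa N^{-3/2}$, and summation by parts gives
\[
\sup_k|\ip{\mathbf 1\{x\ge k\}}{g-v}|\ge\kappa N^{-3/2}.
\]
For $v=g_N$ this is the first claim. For $v=\Pi_Ng$, Corollary \ref{cor}(b) bounds the left side by $CN^{-1/4}\|g-\Pi_Ng\|$, which gives the second.
\end{proof}

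\section{Conclusion and Final Remarks}

Under (A1)--(A5), the order of closure needed for a given accuracy depends neither on the size of the system nor on the time horizon. This gives a rigorous counterpart to the insensitivity to scale observed numerically in \cite{EP}, and it extends to networks.

Several points remain open. We have not computed $C$ or $N_0$, so the theorem does not certify a particular low order. We do not know whether the exponent $2$ for moments is optimal. State dependent arrivals are covered only by Theorem \ref{fixed}, and for networks with some $\beta_i<\mu_i$ condition (A3) has to be checked case by case.

\appendix
\section{Appendix: Proof of Lemma \ref{comm}}

The bound $C\sqrt{JK}$ follows from \eqref{Mb}. For the others it suffices to treat one term $G^*\M$ of $\K$. We drop the indices, so that $\M=\tilde rA$ with $\tilde r=r-\rho(a)$ and $r(k)=\psi(k+1)/(k+1)$. This operator acts only on the coordinate $k=x_i$.

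\subsection{Commutators with $D$ and $D^*$}

Leibniz' rule gives $\Delta^j\psi(k+1)=(k+j+1)\Delta^jr(k)+j\Delta^{j-1}r(k)$. By (A1), $|r|\le\Lambda$, and induction on $j$ gives
\begin{equation}\label{rj}
(k+1)^{\frac{j+1}2}|\Delta^jr(k)|\le\begin{cases}C,&1\le j<m,\\ C+(k+1)^{\frac{m-1}2}|\Delta^m\psi(k+1)|,&j=m.\end{cases}
\end{equation}
Commuting with $D$ or $D^*$ is the same as commuting with $A$ or $A^*$. For a multiplication operator $\phi$,
\[
[A,\phi]=(\Delta\phi)A,\qquad [A^*,\phi]=-A^*(\Delta\phi),\qquad [A,A^*]=1.
\]
So each commutation either removes a factor $A$ or $A^*$, or adds one factor and one difference. Let $Y$ be an $l$-fold commutator of $\M$ with $D$ and $D^*$, where $1\le l\le m$. Then $Y$ is a combination of terms $(A^*)^q(\Delta^j\tilde r)A^p$ with $j\le l$ and $p+q\le j+1$, and $p=q=0$ when $j=0$.

Put $U(k)^2=\sum_{x_i=k}wh^2$ and $V(k)^2=\sum_{x_i=k}wf^2$. Such a term contributes to $|\ip f{Yh}|$ at most
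\[
C\sum_k(k+1)^{\frac{p+q}2}|\Delta^j\tilde r(k)|\,U(k+p)V(k+q).
\]
By \eqref{rj}, $\|Y\|\le C$ if $l<m$. For the additional term with $j=m$ we use the sum in (A1) and bound $\sqrt{k+1}\,U(k+p)V(k+q)$ by \eqref{trace}. Thus for all $1\le l\le m$,
\begin{equation}\label{Y}
|\ip f{Yh}|\le C\big(\|f\|\,\|f\|_1\|h\|\,\|h\|_1\big)^{1/2}.
\end{equation}

\subsection{Commutators with $\N$}

Write $\ad X=[\N,X]$. For $X$ acting on the one coordinate, $\ad X=D^*[D,X]+[D^*,X]D$. Also $\ad D=-D$ and $\ad D^*=D^*$. Hence $\ad^l\M$ is a combination of terms $(D^*)^qYD^p$, where $Y$ is a commutator of order $p+q\in[1,l]$. Moreover $\ad^l(G^*\M)=G^*(1+\ad)^l\M$.

On polynomials of degree less than $2K$, the operators $D$ and $G$ lower the degree and have norm at most $C\sqrt K$. Put $X=\Theta_JG^*\M\Theta_K$. From \eqref{Mb}, \eqref{Y} and the boundedness of the first order commutators,
\begin{equation}\label{ad}
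\|\ad X\|\le C\sqrt{J(J+K)},\qquad \|\ad^mX\|\le C\sqrt J\,(J+K)^{m/2}(JK)^{1/4}.
\end{equation}

Suppose that $J\ge8K$. The identity $(1+\N)X=\ad X+X(1+\N)$ gives $\frac J2\|X\|\le\|\ad X\|+2K\|X\|$, so $\|X\|\le4\|\ad X\|/J$. The same argument applies to each $\ad^lX$, and to the adjoints when $K\ge8J$. For far pairs, therefore,
\[
\|X\|\le C(J+K)^{-m}\|\ad^mX\|\le CJ^{3/4}K^{1/4}(J+K)^{-m/2}\le C\gamma(J,K).
\]
The last step uses $\nu-1\ge1/4$ and $\nu-1/2\ge3/4$. Since $\|[\chi_J,X]\|\le2\|X\|$, both remaining claims hold for far pairs.

If $J$ and $K$ are not far, then $\gamma(J,K)\ge\kappa$. We have $\|[e^{i\tau\N},X]\|\le|\tau|\,\|\ad X\|$ for real $\tau$. Fourier inversion for $\chi$ and \eqref{ad} give $\|[\chi_J,X]\|\le CJ^{-1}\|\ad X\|\le C$. \qed

\end{document}
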